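\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\intr}{\operatorname{int}}

\title{The exit problem for a linearized model of noise-induced bursting:
arbitrary noise intensity and degenerate escape paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the linearized Poincar\'e map that Hitczenko and Medvedev derived for a noisy square-wave burster, the number of spikes in a burst is the time $\tau$ at which a planar recursion with Gaussian coefficients leaves a quadrant. Assuming that the noise covariance is nonsingular, we prove that $\tau$ is asymptotically geometric for every noise intensity $\sigma>0$ and every relaxation parameter $\eps\in(0,1)$, with no stability condition. If the fast multiplier lies in $(0,1)$, the parameter of the geometric law satisfies $p\sim K\sigma^\alpha|\log\sigma|^\beta e^{-V/\sigma^2}$ as $\sigma\to0$, uniformly for small $\eps$, with rational $\alpha$ and integer $\beta$. The optimal escape paths are not assumed to be unique, isolated, or nondegenerate. Asymptotics of the same form hold in any dimension for analytic Lipschitz maps with nondegenerate Gaussian noise, on subanalytic domains that are exponentially attracted to a fixed point. For the bursting model with small $\eps$, either the prefactor is of order $\sigma$ or $\alpha\le1/2$. An example with $\alpha=1/2$ shows that the order $\sigma$ stated in the earlier work does not always hold.
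\end{abstract}

\section{Introduction}

A model neuron that fires periodically can be made to burst by weak random forcing. The forcing eventually drives the trajectory away from the limit cycle that generates the spikes. A quiescent phase follows, and then the firing resumes. The length of a burst is therefore an exit time.

For square-wave bursters, Hitczenko and Medvedev \cite{HM09} approximated the number of spikes in a burst by the time $\tau$ at which the linearized Poincar\'e map leaves a quadrant. This map, (\ref{fast})--(\ref{slow}) below, depends on the noise intensity $\sigma$, the relaxation parameter $\eps$, and the multiplier $\mu$ of the fast subsystem. Their main result \cite[Theorem 3.7]{HM09} concerns small $\sigma$ and $\eps$, under the stability condition $\mu\E|1+\sigma r_1|<1$ on the random slope. It asserts that $\tau$ is \emph{asymptotically geometric}, that is,
\begin{equation}\label{geom}
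\lim_{n\to\infty}\P(\tau=n\mid\tau\ge n)=p\in(0,1),
\end{equation}
and that
\begin{equation}\label{old}
p\approx\frac{\sigma}{c\sqrt{2\pi}}\,e^{-c^2/2\sigma^2}
\end{equation}
for some $c$ independent of $\sigma$. A sequel \cite{HM13} treats exit from a ball in any dimension and gives upper and lower bounds on $p$ with different exponents.

Limits such as (\ref{geom}) are usually obtained from a quasistationary distribution. This was done for random Poincar\'e maps by Berglund and Landon \cite{BL} and by Baudel and Berglund \cite{BB}. On unbounded domains there are the Lyapunov criteria of Champagnat and Villemonais \cite{CV}, and the results of \cite{AMZ,HKW} on persistence of autoregressions with constant coefficients. Exit of random-slope recursions from large balls is studied in \cite{RRS}. For the present map, the chain conditioned on survival can run off to infinity (Remark \ref{noqsd}). Convergence to a quasistationary distribution therefore cannot account for (\ref{geom}) at all parameter values.

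For small noise, large deviation theory determines exit rates of maps on the logarithmic scale \cite{Ki,KL,HJ,Be}. Prefactors for one-dimensional maps have been computed in the physics literature \cite{RT,DG}. For diffusions, there are sharp formulas in non-Gibbsian settings \cite{NG}, and for gradient systems with degenerate saddles or wells \cite{BG,WZ}. In the last two works the degeneracy can be read off a known potential. For a noisy map it is a property of an optimal path of infinite length, which is not known in closed form. We shall see that it does occur in the bursting model.

In this paper we assume that the noise covariance is nonsingular, and we strengthen the theorem of \cite{HM09} in two directions. First, (\ref{geom}) holds for all $\sigma>0$, $\eps\in(0,1)$, and $\mu\neq0$ (Theorem \ref{thm:all}). Second, for $0<\mu<1$,
\begin{equation}\label{new}
p=K\sigma^\alpha|\log\sigma|^\beta e^{-V/\sigma^2}(1+o(1)),\qquad\sigma\to0,
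\end{equation}
where $V$ is the least cost of escape, $K>0$, $\alpha$ is rational, and $\beta\ge0$ is an integer. No hypothesis on the optimal paths is needed. We prove (\ref{new}) for a class of stable analytic maps with Gaussian noise on subanalytic domains of any dimension (Theorem \ref{thm:small}). For the bursting model it is uniform in small $\eps$ (Theorem \ref{thm:uniform}), and there are parameter values at which $\alpha=1/2$ (Theorem \ref{thm:example}).

Thus (\ref{old}) is correct on the logarithmic scale, with $c=\sqrt{2V}$, but its prefactor can have the wrong order. We do not rely on the proof in \cite{HM09}. That proof replaces conditioning on survival by conditioning on the last position being in the quadrant, and it obtains $c$ from a mean value theorem at a point that may depend on $\sigma$. Like the theorem they improve, our results concern maps. We do not address the error of replacing the differential equation by a map.

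Several ideas are borrowed. Our proof of (\ref{geom}) adapts Kesten's proof of the ratio limit theorem for self-avoiding walks \cite{Ke63}, in which local changes of length yield approximate log-convexity. Related arguments for countable chains appear in \cite{KO,Ke95}. Our proof of (\ref{new}) reduces the exit problem to a finite-dimensional Laplace integral. It uses Laplace's method in Gaussian space, for which see Ellis and Rosen \cite{ER}, and an induction modelled on the proof of the Lov\'asz local lemma. Power-logarithmic asymptotics of analytic Laplace integrals are classical \cite{AGV}; we derive them from a theorem of Comte, Lion, and Rolin \cite{CLR}.

Section 2 describes the maps and the assumptions. Section 3 gives a criterion for (\ref{geom}) and verifies it for the bursting model. Section 4 treats small noise for general maps. Section 5 returns to the bursting model with small $\eps$, and Section 6 contains the example.

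\section{The model}

We first recall the map of \cite{HM09}, and then place it in a class of nonlinear maps.

\subsection{The linearized Poincar\'e map}

Let $X_n=(\xi_n,\eta_n)$ satisfy
\begin{align}
\xi_{n+1}&=\mu\xi_n(1+\sigma r_{1,n+1})+\sigma r_{2,n+1},\label{fast}\\
\eta_{n+1}&=\lambda\eta_n+\eps\sigma r_{3,n+1}+\eps a\xi_n,\qquad\lambda=1-\eps.\label{slow}
\end{align}
The vectors $(r_{1,n},r_{2,n},r_{3,n})$ are independent and $N(0,\Sigma)$. Throughout, $\Sigma=[\sigma_{ij}]$ is positive definite. For $h_1,h_2>0$ put
\begin{equation}\label{quadrant}
D=(-\infty,h_1]\times(-\infty,h_2],\qquad\tau=\inf\{n\ge1:X_n\notin D\}.
\end{equation}
Given $\xi_n=x$, the variable $\xi_{n+1}$ is $N(\mu x,\sigma^2s(x)^2)$, where
\[
s(x)^2=\sigma_{22}+2\mu\sigma_{12}x+\mu^2\sigma_{11}x^2.
\]
If $\mu\ne0$, then $s(x)\asymp1+|x|$. Here $\asymp$ means that the ratio of the two sides lies between positive constants.

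\subsection{The nonlinear maps}

Let $w_n$ be independent standard normal vectors in $\R^q$, and consider
\begin{equation}\label{map}
X_{n+1}=f(X_n)+\sigma\Lambda(X_n)w_{n+1},\qquad X_n\in\R^d.
\end{equation}
Let $\tau$ be the exit time from a set $D$. We use the following assumptions.
\begin{description}
\item[(DO)] $D\ne\R^d$ is subanalytic, it is the closure of its interior, and $0\in\intr D$.
\item[(AN)] $f$ and $\Lambda$ are Lipschitz on $\R^d$ and real analytic near $D$. The matrix $\Gamma=\Lambda\Lambda^T$ is positive definite on $D$.
\item[(ST)] $f(0)=0$, and some iterate of $f$ satisfies $|f^{j_0}(x)|\le|x|/2$ on $D$.
\end{description}
Sets defined by finitely many analytic inequalities are subanalytic. The set $D$ may be unbounded or have corners, and it need not be invariant. Condition (ST) holds for every compact $D$ in the basin of a linearly stable fixed point at $0$. The model (\ref{fast})--(\ref{quadrant}) satisfies (DO) and (AN), and it satisfies (ST) when $|\mu|<1$ and $0<\eps<1$.

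For $x\in D$, the transition density is
\[
k_\sigma(x,y)=\frac{e^{-L(x,y)/\sigma^2}}{\sqrt{(2\pi\sigma^2)^d\det\Gamma(x)}},\qquad
L(x,y)=\tfrac12(y-f(x))^T\Gamma(x)^{-1}(y-f(x)).
\]
Note that $L(x,y)=\min\{\frac12|g|^2:f(x)+\Lambda(x)g=y\}$. An \emph{escape path} is a sequence $x_0,\dots,x_n$ with $x_0=0$, $x_i\in D$ for $i<n$, and $x_n\notin D$. Its cost is $\sum_iL(x_{i-1},x_i)$. We denote by $V<\infty$ the infimum of these costs.

We write $P(x,dy)=k_\sigma(x,y)1_D(y)\,dy$ for the killed kernel and $u_n=u_n(x)=\P_x(\tau>n)$. Then (\ref{geom}) says that $u_{n+1}/u_n\to1-p$. The positive constants $c,C$ may change from line to line and never depend on $n$. From Section 4 on, they do not depend on $\sigma$ unless we say that $\sigma$ is fixed.

\section{The randomly perturbed map: arbitrary noise}

In this section all parameters, and the initial point, are fixed. We begin with two lemmas for (\ref{map}) that require only (DO) and (AN).

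\subsection{Asymptotically geometric random variables}

Given a Borel set $\mathcal M\subset D\times\R^q\times\R^q$, call a time $i$ \emph{good} if $\tau>i+2$ and $(X_i,w_{i+1},w_{i+2})\in\mathcal M$. Put $\nu_x(dy)=\P_x(0\text{ is good},\,X_2\in dy)$.

\begin{lem}\label{lem:ratio}
Suppose that
\begin{itemize}
\item[(a)] $u_n^{1/n}\to\rho\in(0,1)$;
\item[(b)] $\nu_x\le C_0P^3(x,\cdot)$ for some $C_0>0$ and all $x\in D$;
\item[(c)] for some $\delta>0$, $\P(\text{there are fewer than $\delta n$ good times}\mid\tau>n)=O(1/n)$.
\end{itemize}
Then $\tau$ is asymptotically geometric with parameter $1-\rho$.
\end{lem}

\begin{proof}
By (a), $\tau<\infty$ almost surely. Let $\kappa=1/(1+C_0)$. Using additional independent randomness, we cut the trajectory into blocks, the last of which is stopped at $\tau$. At the start of a block, in state $x$, toss a fair coin.
\begin{itemize}
\item On heads, the block has one step.
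\item On tails, observe two steps. If the starting time is good, then with probability $\kappa$ end the block and call it \emph{short}.
\item If the block has not ended, it ends after a third step.
\end{itemize}
Let $\nu'_x$ be the subprobability law, given tails, of the end state of a three-step block that stays in $D$. Then $\nu'_x\ge(1-\kappa)P^3(x,\cdot)\ge\kappa\nu_x$. Call such a block \emph{long} with probability $\kappa\,d\nu_x/d\nu'_x$, evaluated at its end state. Short and long blocks from $x$ now have the same law $\kappa\nu_x/2$ of the end state.

Let $I$ and $J$ be the numbers of short and long blocks. Condition on the end states of all blocks, on the set of blocks that are short or long, and on the lengths of the other blocks. This fixes $I+J$ and $\tau-J$, and $J$ is then binomial with parameters $I+J$ and $1/2$. The identity $\binom{I+J}{J+1}=\binom{I+J}{J}\frac{I}{J+1}$ and its mirror image give
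\begin{equation}\label{switch}
\E\Big[\frac{I}{J+1};\,\tau>n\Big]\le u_{n+1},\qquad
\E\Big[\frac{J}{I+1};\,\tau>n\Big]\le u_{n-1}.
\end{equation}

We show that $I$ and $J$ are both large. Fix a realization of $(w_i)$ with at least $\delta n$ good times, and select $\lceil\delta n/3\rceil$ of them that are at least $3$ apart. Let $i$ be a selected time. Whatever happened in the blocks starting before $i-2$, the next block starts at $i-2$, $i-1$, or $i$. So a short block starts at $i$ with conditional probability at least $\kappa/8$. With $l=\lfloor\kappa\delta n/250\rfloor$, the Chernoff bound and (c) yield $\P(I<5l\mid\tau>n)=O(1/n)$. If $I\ge5l$ and $J<l$, then $\binom{I+J}{J+l}\ge2^l\binom{I+J}{J}$. Therefore
\[
\P(\tau>n,\ I\ge5l,\ J<l)\le2^{-l}u_{n+l}\le2^{-l}u_n.
\]
By (\ref{switch}) and the Cauchy--Schwarz inequality,
\[
\sqrt{u_{n-1}u_{n+1}}\ge\frac{l}{l+1}\,\P(\tau>n,\ I\ge l,\ J\ge l)\ge(1-C/n)u_n.
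\]

Hence $t_n=\log(u_{n+1}/u_n)$ satisfies $t_n-t_{n-1}\ge-C/n$. Fix $s\in(0,1/2)$. By (a), the averages of $t_i$ over $n\le i<(1+s)n$ and over $(1-s)n\le i<n$ both tend to $\log\rho$. The first is at least $t_n-Cs$, and the second is at most $t_n+2Cs$. Letting $n\to\infty$ and then $s\to0$ gives $t_n\to\log\rho$.
\end{proof}

The second lemma compares initial points.

\begin{lem}\label{lem:compare}
Let $x\in\intr D$, and let $z$ range over a compact subset of $D$. For all $n\ge1$ and all Borel $\phi:D\to[0,1]$,
\[
P\phi(x)\le Cn^{2d}P^2\phi(z)+Ce^{-cn^2}.
\]
\end{lem}

\begin{proof}
We have $\P_x(|X_1|>n)\le Ce^{-cn^2}$. For $|y|\le n$, the gradient of $\log k_\sigma(\cdot,y)$ near $x$ is $O(n^2)$. Hence $P\phi(x)\le CP\phi(x')+Ce^{-cn^2}$ whenever $|x'-x|\le cn^{-2}$. Integrate over this ball, on which $k_\sigma(z,x')\ge c$.
\end{proof}

\subsection{The two-dimensional map}

\begin{thm}\label{thm:all}
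Consider (\ref{fast})--(\ref{quadrant}) with $\Sigma$ positive definite and with arbitrary $\mu\ne0$, $\sigma>0$, $\eps\in(0,1)$, $a\in\R$, and $h_1,h_2>0$. For every $X_0\in\intr D$, the time $\tau$ is asymptotically geometric. Its parameter does not depend on $X_0$.
\end{thm}

The proof rests on three lemmas, one for each hypothesis of Lemma \ref{lem:ratio}. Write
\[
\xi_i=A_i\xi_{i-1}+B_i,\qquad\eta_i=\lambda\eta_{i-1}+b\xi_{i-1}+Z_i,\qquad b=\eps a,
\]
where $(A_i,B_i,Z_i)$ is a nondegenerate Gaussian vector. The variables
\[
Y_i=1+|A_i|+|B_i|+|Z_i|+\big|\log|A_i|\big|^{1/2}
\]
satisfy $\E e^{cY_i^2}<\infty$ for small $c$. Confining the chain to a ball in $D$ shows that $u_n\ge c^n$. So we can fix $M$ such that
\begin{equation}\label{Sn}
\mathcal S_n=\Big\{\tau>n,\ \sum_{i\le n}Y_i^2\le Mn\Big\}
\quad\text{satisfies}\quad\P(\mathcal S_n)\ge(1-2^{-n})u_n.
\end{equation}
Let $G$ be the set of $(\xi,\eta)\in D$ with
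\[
|\eta|\le\ell_0(1+|\xi|)\ \text{ if }b>0,\qquad|\eta|\le\ell_0\ \text{ if }b=0,\qquad|\xi|+|\eta|\le\ell_0\ \text{ if }b<0.
\]

\begin{lem}\label{lem:visits}
There are $\ell_0,\delta>0$ such that the following hold on $\mathcal S_n$ for large $n$. If $b\le0$, then $\sum_{i\le n}\eta_i^2\le Cn$. If $b<0$, then also $\sum_{i<n}\xi_i^2\le Cn$. For every $b$, at least $\delta n$ of the points $X_0,\dots,X_{n-1}$ lie in $G$.
\end{lem}

\begin{proof}[Proof (Lemma \ref{lem:visits})]
Let $b\le0$. Then $\eta_i\le h_2$, and the negative parts satisfy $\eta_i^-\le\lambda\eta_{i-1}^-+|b|h_1+Y_i$. Young's convolution inequality gives the first bound. The second follows from $|b\xi_{i-1}|\le|\eta_i|+|\eta_{i-1}|+Y_i$. These bounds imply the claim about $G$.

Let $b>0$. Put $H_i=1+|\xi_i|+|\eta_i|$ and $t_i=(1+|\xi_i|)/H_i\le1$. Then $H_{i+1}\le H_i(\lambda+CY_{i+1}t_i)$, so
\[
0\le\log H_n\le\log H_0-\eps n+C\sum_{i<n}Y_{i+1}t_i.
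\]
By the Cauchy--Schwarz inequality, $\sum_{i<n}t_i^2\ge cn$. Thus $t_i^2\ge c/2$ for at least $cn/2$ indices. At these indices $X_i\in G$, with $\ell_0=\sqrt{2/c}$.
\end{proof}

\begin{lem}\label{lem:exponent}
There is $\rho\in(0,1)$ such that $u_n(x)^{1/n}\to\rho$ for all $x\in\intr D$.
\end{lem}

\begin{proof}[Proof (Lemma \ref{lem:exponent})]
We compare survival with two more restrictive events. Let
\[
v_n(y)=\P_y(\tau>n,\ -1\le\xi_n\le0),
\]
and let $v_n$ be its infimum over $y\in[-1,0]\times(-\infty,h_2]$. Lowering $\eta_0$ lowers every $\eta_i$ and leaves $\xi_i$ unchanged. So the infimum may be taken over $[-1,0]\times\{h_2\}$, and it is positive. The sequence $v_n$ is supermultiplicative. Hence $v_n^{1/n}\to\rho_0>0$ and $v_n\le\rho_0^n$. Lemma \ref{lem:compare} with $\phi=v_{k-1}(\cdot)$ gives
\begin{equation}\label{vk}
v_k(x)\le Ck^4\rho_0^k,\qquad k\ge1.
\end{equation}
For $y=(\xi,\eta)\in D$, consider the event that $|A_1|\le1/(4+4|\xi|)$, $B_1\in[-\frac34,-\frac14]$, and $Z_1\le-b\xi$. It shows that
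\begin{equation}\label{v1}
v_1(y)\ge\frac{c}{1+|\xi|}\ \text{ if }b\ge0,\qquad v_1(y)\ge ce^{-C\xi^2}\ \text{ if }b<0.
\end{equation}

For $b\ge0$, let $z_n(y)=\P_y(\tau>n,\ A_1,\dots,A_n>0)$. Steps with $A_i>0$ preserve the coordinatewise order. So $z_n=z_n(h_1,h_2)$ is the minimum of $z_n(\cdot)$ on $D$, and it is supermultiplicative. Hence $z_n^{1/n}\to\rho_1>0$ and $z_n\le\rho_1^n$. For $b<0$, set $\rho_1=0$.

Put $\rho=\max(\rho_0,\rho_1)$. Since $u_{n+1}(x)\ge v_1(x)v_n$, and $u_n(x)\ge z_n$ when $b\ge0$, we have $\liminf u_n^{1/n}\ge\rho$. The ratio $(h_1-\mu\xi)/s(\xi)$ is bounded, so the probability of exit in one step is bounded below on $D$. Thus $\rho<1$. By (\ref{Sn}), it remains to prove that $\P(\mathcal S_n)\le e^{o(n)}\rho^n$.

\emph{The case $b<0$.} On $\mathcal S_n$, Lemma \ref{lem:visits} provides $k\in[n-\sqrt n,n)$ with $\xi_k^2\le C\sqrt n$. By (\ref{v1}),
\[
\P(\tau>k,\ \xi_k^2\le C\sqrt n)\le e^{C'\sqrt n}v_{k+1}(x).
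\]
Sum over $k$ and use (\ref{vk}).

\emph{The case $b\ge0$.} By (\ref{vk}) and (\ref{v1}),
\begin{equation}\label{head}
\P(\tau>k,\ \xi_k\ge-n)\le Cn^5\rho_0^k,\qquad0\le k\le n.
\end{equation}
Split $\mathcal S_n$ according to the last time $k\le n$ with $\xi_k\ge-n$. The values $k\ge n-\sqrt n$ contribute at most $e^{o(n)}\rho_0^n$.

Suppose that $k<n-\sqrt n$. On $\mathcal S_n$ we have $Y_i\le\sqrt{Mn}$ and $1+|\xi_i|\le Y_i(1+|\xi_{i-1}|)$. Hence $\xi_l\ge-\exp(n^{2/3})$ for all $l\in(k,k+\sqrt n]$. Choose such an $l$. If $b=0$, use Lemma \ref{lem:visits} to choose it with $\eta_l\ge-n^{1/3}$. For $l<i\le n$, both $\xi_{i-1}$ and $\xi_i$ are below $-n$, which forces $A_i>0$.

Restart the chain at time $l$ from $y_n=(-\exp(n^{2/3}),-n^{1/3})$, with the same noise. Up to time $n$, its first coordinate is at most $\xi_i<-n$. Its second coordinate is at most $\eta_i$ if $b=0$. It remains negative if $b>0$, because $-bn+\sqrt{Mn}<0$. So the restarted chain survives, with positive slopes. For fixed $k$ and $l$, this event has probability $z_{n-l}(y_n)$ and is independent of the event in (\ref{head}).

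To bound $z_j(y_n)$, start from $(h_1,h_2)$ and take $t=\lceil2n^{2/3}\rceil+1$ steps with
\[
A_i\in[2,3],\qquad B_i\le-3h_1-1,\qquad Z_i\le-bh_1,\qquad Z_t\le-bh_1-h_2-n^{1/3}.
\]
This has probability at least $\exp(-Cn^{2/3})$. It keeps the chain in $D$ and gives $X_t\le y_n$ coordinatewise. Consequently $z_j(y_n)\le\exp(Cn^{2/3})z_{j+t}\le\exp(Cn^{2/3})\rho_1^j$. Multiply by (\ref{head}) and sum over $k$ and $l$ to finish the proof.
\end{proof}

\begin{lem}\label{lem:insert}
For $\ell>0$, let $\mathcal M$ be given by the conditions $X_0\in G$, $Y_1\le\ell$, and $Y_2\le\ell$. Then hypothesis (b) of Lemma \ref{lem:ratio} holds.
\end{lem}

\begin{proof}[Proof (Lemma \ref{lem:insert})]
Let $x=(\xi,\eta)\in G$. If $|\xi|$ is bounded by a constant, then $x$ and the next two states on the good event lie in a fixed compact subset of $D$. On that set $\nu_x$ has a bounded density, and the density of $P^3(x,\cdot)$ is bounded below. This settles the case $b<0$. It also lets us assume that $b\ge0$ and that $R=-\xi$ is large.

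On the good event, $e^{-\ell^2}\le|A_i|\le\ell$ and $|B_i|\le\ell$ for $i=1,2$. Survival then forces $-\xi_1\asymp R$ and $-\xi_2\asymp R$. Let $x'=(\xi',\eta')$ satisfy $-\xi'\asymp R$. The Gaussian vector $((A_1\xi'+B_1)/R,Z_1)$ has bounded mean, and its covariance and inverse covariance are bounded. Hence $k_\sigma(x',x'')\le C/R$ for all $x''$, and
\begin{equation}\label{onestep}
k_\sigma(x',x'')\ge c/R\quad\text{if}\quad\xi''=O(R),\quad\eta''-\lambda\eta'-b\xi'=O(1).
\end{equation}
Let $y=(\xi^*,\eta^*)$ be a value of $X_2$ that is possible on the good event.

If $b=0$, then $\eta$ and $\eta^*$ are bounded, and the density of $\nu_x$ is at most $C/R$. Integrating (\ref{onestep}) over two intermediate states in $[-2R,-R]\times[-1,0]$ shows that the density of $P^3(x,\cdot)$ at $y$ is at least $c/R$.

If $b>0$, put $\bar\eta=\lambda\eta+b\xi$. Then $-\bar\eta\asymp R$ and $\lambda\bar\eta-\eta^*\asymp R$. The intermediate state of a good passage from $x$ to $y$ satisfies $|\eta_1-\bar\eta|\le\ell$ and $|\eta^*-\lambda\eta_1-b\xi_1|\le\ell$. These conditions define a set of area $4\ell^2/b$. So the density of $\nu_x$ is at most $C/R^2$.

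For a passage in three steps, take a small constant $c_1>0$ and intermediate states with
\begin{align*}
\xi_1&\in[-2c_1R,-c_1R],&\eta_1-\bar\eta&\in[-1,0],\\
\eta_2-\lambda\eta_1-b\xi_1&\in[-1,0],&\eta^*-\lambda\eta_2-b\xi_2&\in[-1,0].
\end{align*}
They fill a set of volume $c_1R/b$, on which
\[
b\xi_2=(\eta^*-\lambda\bar\eta)+\lambda\eps\bar\eta-\lambda b\xi_1+O(1).
\]
If $c_1$ is small, this gives $-\xi_2\asymp R$. All four coordinates are then negative, so both states lie in $D$. By (\ref{onestep}), the density of $P^3(x,\cdot)$ at $y$ is at least $c/R^2$.
\end{proof}

\begin{proof}[Proof (Theorem \ref{thm:all})]
On $\mathcal S_n$, at most $Mn/\ell^2$ indices $i\le n$ have $Y_i>\ell$. For large $\ell$, Lemma \ref{lem:visits} therefore leaves at least $\delta n/2$ good times. Together with (\ref{Sn}), this is hypothesis (c) of Lemma \ref{lem:ratio}. Hypotheses (a) and (b) are Lemmas \ref{lem:exponent} and \ref{lem:insert}.
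\end{proof}

\begin{rem}\label{noqsd}
Let $a\ge0$. Then $u_n\ge z_1^n$, and $z_1$ stays bounded away from $0$ as $\sigma\to\infty$. On the other hand, the conditional standard deviation of $\xi_{n+1}$ is $\sigma s(\xi_n)$. This gives $\E(1+|\xi_n|)^{-1/2}\le(C\sigma^{-1/2})^n$, with $C$ independent of $\sigma$. So for large $\sigma$, conditionally on $\tau>n$, we have $\xi_n\to-\infty$ in probability. The conditional laws have no limit, although (\ref{geom}) holds.
\end{rem}

\section{The randomly perturbed map: small noise}

We now let $\sigma\to0$ in the general map (\ref{map}).

\begin{thm}\label{thm:small}
Assume (DO), (AN), and (ST). Then $V>0$. For all sufficiently small $\sigma$ and all $X_0\in\intr D$, the time $\tau$ is asymptotically geometric with a parameter $p$ that does not depend on $X_0$. There are $K>0$, $\alpha\in\mathbb Q$, and an integer $\beta\ge0$ such that
\[
p=K\sigma^\alpha|\log\sigma|^\beta e^{-V/\sigma^2}(1+o(1)).
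\]
If $X_0=0$, the total variation distance between the law of $\tau$ and the geometric law with parameter $p$ is $O(\sigma^2)$.
\end{thm}

We first show that all but a fixed number of the steps leading to an exit take place near the origin. We then compute the density there. Together, these facts express $p$ as a finite-dimensional integral, up to a factor $1+O(\sigma^2)$.

\subsection{Preliminary estimates}

Put $g_i=\sigma w_i$ for $i\ge1$. When $X_0=0$, set $g_i=0$ and $X_i=0$ for $i\le0$. Let
\[
\En(k,n)=\frac12\sum_{k<i\le n}|g_i|^2,\qquad m=\lceil\log^2\sigma\rceil.
\]
For $v\ge0$, call a time $n$ \emph{$v$-tame} if $\En(n-j,n)\le v+\sigma j$ for all $j\ge1$. For small $\sigma$, the exponential Chebyshev inequality gives
\begin{equation}\label{chernoff}
\P\big(\En(n-j,n)>v+\sigma j\big)\le\sigma^{-qj}e^{-(1-\sigma^2)(v+\sigma j)/\sigma^2}\le e^{v-v/\sigma^2}4^{-j}.
\end{equation}

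Let $\theta=2^{-1/j_0}$ and $U(x)=\sum_{0\le j<j_0}\theta^{-j}|f^j(x)|$. The function $U$ is Lipschitz and satisfies $|x|\le U(x)\le C|x|$. By (ST), $U\circ f\le\theta U$ on $D$. Hence $U_i=U(X_i)$ satisfies
\begin{equation}\label{lyap}
U_i\le\theta U_{i-1}+C|g_i|(1+U_{i-1}),\qquad i\le\tau.
\end{equation}
The next lemma is deterministic. It holds for any sequence $(g_i)$, which we call a control.

\begin{lem}\label{lem:tame}
Let $X_0=0$.
\begin{itemize}
\item[(a)] There is $\theta_1<1$ such that, for small $\sigma$, if $n\le\tau$ is $v$-tame and $v\le V+2$, then
\[
|X_n|\le C\sum_{i\ge0}\theta_1^i|g_{n-i}|\le C'\sqrt{v+\sigma}.
\]
\item[(b)] There is $M$, and for each $\delta>0$ there are $N\ge2$ and $\gamma\in(0,1)$, such that the following holds for small $\sigma$. If $\tau=n$ and $n$ is $(V+\gamma)$-tame, then
\[
\En(n-m,n-N)\le\delta^2,\qquad\max_{n-m\le k\le n-N}|X_k|\le\frac\delta2,\qquad\max_{n-m\le k\le n}|X_k|\le\frac M2.
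\]
\end{itemize}
\end{lem}

\begin{proof}[Proof (Lemma \ref{lem:tame})]
(a) Fix $\theta<\theta'<\theta_1<1$. Since $\theta+Ct\le\theta'e^{C't^2}$, we have
\[
\prod_{0\le l<i}(\theta+C|g_{n-l}|)\le(\theta')^ie^{2C'(v+\sigma i)}\le C''\theta_1^i.
\]
Iterating (\ref{lyap}) gives the first inequality. The second follows from $|g_{n-i}|^2\le2v+2\sigma(i+1)$.

(b) The time $n-j$ is $v_j$-tame, where $v_j=V+\gamma+\sigma j-\En(n-j,n)$. For $j\le m$ we have $v_j\le V+2$, so (a) provides $M$. For $N\le m$, it also gives
\[
\sum_{n-N\le k<n}|X_k|^2\le C\sum_{i\ge0}\theta_1^i\,\En(n-N-i-1,n)\le C',
\]
with $C'$ independent of $N$. Thus $|X_k|^2\le C'/N$ for some $k\in[n-N,n)$. Since $0,X_k,\dots,X_n$ is an escape path,
\[
\En(n-N,n)\ge V-L(0,X_k)\ge V-C/N.
\]
It follows that $\En(n-m,n-N)$ and all $v_j$ with $N\le j\le m$ are at most $\gamma+C/N+\sigma m$. Choose $N$ large and $\gamma$ small, and apply (a) again.
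\end{proof}

Part (a) shows that a control of small energy cannot cause an exit. Hence $V>0$.

\subsection{The density near the fixed point}

\begin{lem}\label{lem:local}
There are $\varrho,\delta>0$ with $2\delta^2\le\varrho^2$, and functions $W$ and $\chi>0$ analytic near the ball $\{|y|\le\delta\}\subset\intr D$, with the following properties.
\begin{itemize}
\item[(a)] If $|X_0|\le\delta$ and $\En(0,j)\le\varrho^2/2$, then $\tau>j$.
\item[(b)] $W(y)$ is the infimum of $\En(0,j)+L(X_j,y)$ over all $j$ and all controls with $\En(0,j)\le\varrho^2/2$, where $X_0=0$.
\item[(c)] Uniformly in $|x|,|y|\le\delta$ and $m/2\le j\le m$,
\[
\E_x\big[k_\sigma(X_j,y);\,\En(0,j)\le\varrho^2/2\big]=\frac{\chi(y)e^{-W(y)/\sigma^2}}{(2\pi\sigma^2)^{d/2}}\,(1+O(\sigma^2)).
\]
\end{itemize}
\end{lem}

\begin{proof}[Proof (Lemma \ref{lem:local})]
By (ST), the spectral radius of the Jacobian of $f$ at $0$ is less than $1$. So there are a norm on $\mathbb C^d$, a small closed ball $\mathcal B$ about $0$, and $\vartheta<1$ with the following property. For all small $g\in\mathbb C^q$, the holomorphic map $f_g(x)=f(x)+\Lambda(x)g$ is a $\vartheta$-contraction of $\mathcal B$ into itself. We take $\mathcal B\cap\R^d\subset\intr D$. This proves (a) for small $\varrho$ and $\delta$.

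In the rest of this proof, controls $g=(g_0,g_1,\dots)$ are indexed backwards in time, and $\|\cdot\|$ is the $\ell^2$ norm. Put
\[
\Phi(g)=\lim_{j\to\infty}f_{g_0}\circ\dots\circ f_{g_j}(0),\qquad F_y(g)=L(\Phi(g),y),\qquad\Delta(g)=\det\Gamma(\Phi(g))^{-1/2}.
\]
These functions are bounded and holomorphic when $\sup_i|g_i|$ and $|y|$ are small. Their derivatives in $g_i$ are $O(\vartheta^i)$. By Cauchy's estimates on a fixed smaller polydisc, a mixed derivative of bounded order in $(g,y)$ is $O(\vartheta^i)$, where $i$ is the largest index of $g$ involved. Let
\[
[z]=\sum_i\vartheta^{i/4}|z_i|\le C\|z\|.
\]
Then, for $1\le k\le4$, the $k$th derivatives of $F_y$ and $\Delta$ in the direction $z$ are $O([z]^k)$, and so are the $y$-gradients of these derivatives.

Since $[z]^2\le C\sum_i\vartheta^{i/4}|z_i|^2$, we can fix $c_0>0$ such that $c_0[z]^2\le\frac12\|z\|^2$ and such that $\E e^{2c_0[z]^2}\le C$ for a standard normal $z\in\R^{qj}$, uniformly in $j$. For $y=0$, the function $F_y$ has a minimum at $g=0$. So, for small $\varrho$ and $\delta$ and real arguments,
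\begin{equation}\label{convex}
F_y''(g)(z,z)\ge-c_0[z]^2,\qquad\|g\|\le2\varrho,\quad|y|\le\delta.
\end{equation}
In particular, $\frac12\|g\|^2+F_y(g)$ is uniformly convex on this ball.

The analytic implicit function theorem gives an analytic solution $g(y)$ of $g+\nabla F_y(g)=0$ with $g(0)=0$. Decrease $\delta$ so that $\|g(y)\|\le\varrho/2$ and $2\delta^2\le\varrho^2$. By convexity, $g(y)$ is the minimizer. Finitely supported controls are dense in the ball, so (b) holds with
\[
W(y)=\tfrac12\|g(y)\|^2+F_y(g(y)).
\]
The equation for $g(y)$ shows that $g_i(y)=O(\vartheta^i)$.

The $(i,l)$ block of $H=F_y''(g(y))$ is $O(\vartheta^{\max(i,l)})$. Let $H_j$ be the restriction of $H$ to the first $j$ blocks. Then $H-H_j$ has trace norm $O(j\vartheta^j)$, also for small complex $y$. Hence
\[
\chi(y)=\Delta(g(y))\det(I+H)^{-1/2}
\]
is analytic, and it is positive for real $y$.

We turn to (c). If $g$ is the reversed control padded with zeros, then $X_j=\Phi(g)+O(\vartheta^j)$. Let $\bar g$ be the truncation of $g(y)$ to its first $j$ entries, and substitute $g=\bar g+\sigma z$ in the Gaussian integral. Replacing $X_j$ by $\Phi(g(y)+\sigma z)$, and $\|\bar g\|$ by $\|g(y)\|$, causes a relative error $O(\vartheta^j/\sigma^2)=O(\sigma^2)$. The terms linear in $z$ cancel, because $g(y)$ is a critical point. So, up to this error, the expectation in (c) equals
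\[
(2\pi\sigma^2)^{-d/2}e^{-W(y)/\sigma^2}\,\E\big[\psi(\sigma,z);\,\|\bar g+\sigma z\|\le\varrho\big],
\]
where $z$ is standard normal in $\R^{qj}$ and
\[
\psi(s,z)=\Delta(g(y)+sz)\exp\Big\{-\int_0^1(1-t)F_y''(g(y)+tsz)(z,z)\,dt\Big\}.
\]
The region of integration contains the symmetric set $\{\sigma\|z\|\le\varrho/2\}$. The complement of this set has probability at most $e^{-c/\sigma^2}$, since $j\le m$. By (\ref{convex}) and the Cauchy--Schwarz inequality, its contribution is exponentially small. On the symmetric set, $\partial_s\psi(0,z)$ is odd in $z$, and
\[
|\partial_s^2\psi(s,z)|\le C(1+[z])^6e^{c_0[z]^2},\qquad0\le s\le\sigma.
\]
The last expectation is therefore $\E\psi(0,z)+O(\sigma^2)$. Finally,
\[
\E\psi(0,z)=\Delta(g(y))\det(I+H_j)^{-1/2}=\chi(y)+O(\sigma^2).\qedhere
\]
\end{proof}

\subsection{The exit problem}

Fix $\varrho,\delta$ as in Lemma \ref{lem:local}, and then $M,N,\gamma$ as in Lemma \ref{lem:tame}. For $x=(x_0,\dots,x_N)$ define
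\begin{gather*}
\Omega=\{x\in D^N\times(\R^d\setminus D):\ |x_0|<\delta,\ |x_i|<M\text{ for }1\le i\le N\},\\
S(x)=W(x_0)+\sum_{i=1}^NL(x_{i-1},x_i),\qquad\varphi(x)=\chi(x_0)\prod_{i=0}^{N-1}\det\Gamma(x_i)^{-1/2},
\end{gather*}
and
\begin{equation}\label{Q}
Q=(2\pi\sigma^2)^{-d(N+1)/2}\int_\Omega\varphi(x)e^{-S(x)/\sigma^2}dx.
\end{equation}

By Lemma \ref{lem:local}(a,b), every $x\in\Omega$ is the final segment of an escape path generated by a control of energy arbitrarily close to $S(x)$. Conversely, take a control of energy less than $V+\gamma$ that causes an exit, and prefix it with $N+1$ zeros. Apply Lemma \ref{lem:tame}(b) with $\sigma$ so small that $m$ exceeds the exit time. The final segment lies in $\Omega$, and by Lemma \ref{lem:local}(b) the value of $S$ there is at most the energy. We conclude that $\inf_\Omega S=V$, and that for $x\in\Omega$,
\begin{equation}\label{inside}
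S(x)<V+\gamma\quad\Longrightarrow\quad|x_0|\le\delta/2,\quad\max_i|x_i|\le M/2.
\end{equation}
By (DO), $\Omega$ lies in the closure of its interior. Hence $Q=e^{-(V+o(1))/\sigma^2}$.

Let $\zeta$ be the first time that is not $(V+1)$-tame. This additional stopping time will be needed in Section 5.

\begin{lem}\label{lem:hazard}
Let $X_0=0$, and let $T$ be either $\tau$ or $\min(\tau,\zeta)$. For small $\sigma$, uniformly in $n$,
\begin{align}
\P(T=n\text{ or }|X_n|>\delta\mid T\ge n)&\le e^{-c/\sigma^2},&&n\ge1,\label{crude}\\
\P(T=n\mid T\ge n)&=Q\,(1+O(\sigma^2)),&&n\ge m.\label{sharp}
\end{align}
Moreover, $\P(\zeta\le\tau)\le e^{-c/\sigma^2}$.
\end{lem}

\begin{proof}[Proof (Lemma \ref{lem:hazard})]
Suppose that (\ref{crude}) holds at all times before $n$. Then $\P(T>n-j)\le2^{j-1}\P(T\ge n)$ for $1\le j\le n$. The noise in $(n-j,n]$ is independent of the event $\{T>n-\max(j,l)\}$. To test whether $n$ is tame, only the windows $j\le n$ need to be considered. Summing (\ref{chernoff}) over these windows gives, for $1\le l\le n$,
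\begin{equation}\label{wild}
\P(T>n-l,\ n\text{ is not $v$-tame})\le2^le^{v-v/\sigma^2}\,\P(T\ge n).
\end{equation}
Fix a small $v>0$. If $T\ge n$ and $n$ is $v$-tame, then $|X_n|\le\delta$ by Lemma \ref{lem:tame}(a), and so $T>n$. Thus (\ref{wild}) with $l=1$ proves (\ref{crude}) at time $n$, with $c=v/2$. By induction, (\ref{crude}) and (\ref{wild}) hold for all $n$.

For $n\ge m$, let $\mathcal A$ be the event that
\[
T>n-m,\quad|X_{n-m}|\le\delta,\quad\En(n-m,n-N-1)\le\varrho^2/2,\quad(X_{n-N},\dots,X_n)\in\Omega.
\]
By (\ref{crude}), the first two conditions have probability $\P(T\ge n)(1+O(me^{-c/\sigma^2}))$. The Markov property and Lemma \ref{lem:local}(c), with $j=m-N-1$, give
\[
\P(\mathcal A)=\P(T\ge n)\,Q\,(1+O(\sigma^2)).
\]

We claim that $\mathcal A$ and $\{T=n\}$ coincide on the event that $n$ is $(V+\gamma)$-tame. On that event, all times in $[n-m,n]$ are $(V+1)$-tame, so none of them equals $\zeta$. If $T=n$, then $\tau=n$, and $\mathcal A$ holds by Lemma \ref{lem:tame}(b). If $\mathcal A$ holds, then $\tau=n$ by Lemma \ref{lem:local}(a), and so $T=n$. This proves the claim.

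Both events are contained in $\{T>n-m\}$. Hence, by (\ref{wild}),
\[
|\P(T=n)-\P(\mathcal A)|\le C2^me^{-(V+\gamma)/\sigma^2}\,\P(T\ge n).
\]
Since $Q=e^{-(V+o(1))/\sigma^2}$, this proves (\ref{sharp}).

Finally, take $T=\min(\tau,\zeta)$, $l=1$, and $v=V+1$ in (\ref{wild}), and sum over $n$. We get $\P(\zeta\le\tau)\le Ce^{-(V+1)/\sigma^2}\E T$. By (\ref{sharp}), $\E T\le m+2/Q$.
\end{proof}

We also need the following theorem of Comte, Lion, and Rolin \cite{CLR}. \emph{If $Y\subset\R\times\R^k$ is bounded and subanalytic, then the volume of the fibre $Y_t$ is a polynomial in finitely many globally subanalytic functions of $t$ and their logarithms.} A globally subanalytic function of one variable is a convergent Puiseux series for small $t>0$. So a fibre volume that is positive for small $t>0$ is asymptotic to $ct^{\alpha_0}|\log t|^\beta$, with $c>0$, rational $\alpha_0\ge0$, and integer $\beta\ge0$.

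\begin{proof}[Proof (Theorem \ref{thm:small})]
We first apply Lemma \ref{lem:ratio} with a small fixed $\sigma$. Let $v_n(z)=\P_z(\tau>n,|X_n|\le\delta)$ and $v_n=\inf_{|z|\le\delta}v_n(z)$. By supermultiplicativity, $v_n^{1/n}\to\rho>0$. By (\ref{crude}), $u_n(0)\le2v_n(0)$. For $x\in\intr D$, Lemma \ref{lem:compare} gives
\[
v_n(0)\le Cn^{2d}v_{n+1}+Ce^{-cn^2},\qquad u_n(x)\le Cn^{2d}u_{n+1}(0)+Ce^{-cn^2}.
\]
Also $u_{n+1}(x)\ge v_1(x)v_n$. Hence $u_n(x)^{1/n}\to\rho$. Taking $x=0$ and using (\ref{sharp}), we find
\begin{equation}\label{pQ}
p:=1-\rho=Q\,(1+O(\sigma^2)).
\end{equation}
In particular, $1/2<\rho<1$. This is hypothesis (a).

Let $\mathcal M$ be the condition that three consecutive states lie in the closed unit ball. Hypothesis (b) holds by compactness. From (\ref{lyap}),
\[
\log(1+U_i)-\log(1+U_{i-1})\le-(1-\theta)\frac{U_{i-1}}{1+U_{i-1}}+C|g_i|,\qquad i\le\tau.
\]
Suppose that $\tau>n$ and $\En(0,n)\le\sigma n$. Summing, we see that at most $C\sqrt\sigma\,n+C\log(1+U_0)$ indices $i<n$ have $U_i>1$, where $C$ does not depend on $\sigma$ or $X_0$. For small $\sigma$ and large $n$, there are then at least $n/2$ good times. By (\ref{chernoff}), $\P(\En(0,n)>\sigma n)\le4^{-n}=O(u_n/n)$. This proves (c), and hence (\ref{geom}).

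Next, $S$ and $\varphi$ are analytic near the compact set $\overline\Omega$. The function
\[
\omega(t)=\int_{\Omega\cap\{S\le V+t\}}\varphi(x)\,dx
\]
is bounded, nondecreasing, and positive for $t>0$. For $0<t<1$ it is the fibre volume of the bounded subanalytic set
\[
\{(t,x,z):\ 0<t<1,\ x\in\Omega,\ S(x)\le V+t,\ 0<z<\varphi(x)\}.
\]
So $\omega(t)\sim ct^{\alpha_0}|\log t|^\beta$ as $t\to0$. It follows that $\omega(\sigma^2s)/\omega(\sigma^2)\le C(1+s^{\alpha_0})$ for all $s>0$. By dominated convergence,
\[
\int_\Omega\varphi\,e^{-(S-V)/\sigma^2}dx=\int_0^\infty\omega(\sigma^2s)e^{-s}ds\sim\omega(\sigma^2)\int_0^\infty s^{\alpha_0}e^{-s}ds.
\]
With (\ref{Q}) and (\ref{pQ}), this gives the formula for $p$, where $\alpha=2\alpha_0-d(N+1)$.

Finally, let $X_0=0$ and $p_n=\P(\tau=n\mid\tau\ge n)$. Generate $\tau$ and a geometric variable from one sequence of uniform variables. They differ with probability at most $\sum_n|p_n-p|(1-p)^{n-1}$. This sum is $O(\sigma^2)$ by (\ref{crude}), (\ref{sharp}), and (\ref{pQ}).
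\end{proof}

\begin{rem}
Fractional powers and logarithms both occur in this generality. For $f=0$ and $\Lambda=I$, we have $p=\P(\sigma w_1\notin D)$. If the complement of $D$ is $\{x_1>1,\ |x_2|<(x_1-1)^t\}\subset\R^2$, with rational $t\ge1$, then $\alpha=2t$. If it is $\{x_1>1/2,\ |x|^2>1+x_2^2x_3^2\}\subset\R^3$, then $\alpha=0$ and $\beta=1$.
\end{rem}

\section{The slow-fast map}

For $0<\mu<1$, Theorem \ref{thm:small} applies to (\ref{fast})--(\ref{quadrant}) with each fixed $\eps\in(0,1)$. Condition (ST), however, is not uniform as $\eps\to0$. In this section we obtain a uniform result by comparison with the fast map (\ref{fast}) alone.

Let $\tau_\xi$ be the exit time of $\xi_n$ from $(-\infty,h_1]$. Let $p_\xi(\sigma)$, $V$, $K$, $\alpha$, and $\beta$ be the quantities that Theorem \ref{thm:small} associates with it. Let $p(\sigma,\eps)$ be the parameter in Theorem \ref{thm:all}.

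\begin{thm}\label{thm:uniform}
Fix $\mu\in(0,1)$, $a\in\R$, $h_1,h_2>0$, and a positive definite $\Sigma$.
\begin{itemize}
\item[(a)] There is $\eps_0>0$ such that, as $\sigma\to0$, uniformly in $0<\eps\le\eps_0$,
\[
p(\sigma,\eps)=p_\xi(\sigma)(1+O(\sigma^2))\sim K\sigma^\alpha|\log\sigma|^\beta e^{-V/\sigma^2}.
\]
For $X_0=0$, the law of $\tau$ is within $O(\sigma^2)$ in total variation of the geometric law with parameter $p(\sigma,\eps)$, with the same uniformity.
\item[(b)] Either $p_\xi(\sigma)=K\sigma e^{-V/\sigma^2}(1+O(\sigma^2))$, or $\alpha\le1/2$.
\item[(c)] If $\sigma_{12}\ge0$, then $\beta=0$ and $1/\alpha$ is a positive integer.
\end{itemize}
\end{thm}

\begin{proof}[Proof (Theorem \ref{thm:uniform})]
(a) Apply Section 4 to the fast map, with $d=1$, $q=3$, and $(r_{1,n},r_{2,n},r_{3,n})^T=\Sigma^{1/2}w_n$. The constants there do not involve $\eps$. If $k$ is $(V+1)$-tame, then
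\[
\sum_{j\ge0}\eps\lambda^j|g_{k-j}|^2=2\eps^2\sum_{l\ge1}\lambda^{l-1}\En(k-l,k)\le2\eps(V+1)+2\sigma.
\]
Let $X_0=0$ and $n<\min(\tau_\xi,\zeta)$. We have
\[
\eta_n=\sum_{0\le j<n}\eps\lambda^j(a\xi_{n-1-j}+\sigma r_{3,n-j}),
\]
and the weights $\eps\lambda^j$ have sum at most $1$. All times up to $n$ are $(V+1)$-tame. So Lemma \ref{lem:tame}(a) and the Cauchy--Schwarz inequality give
\[
\eta_n^2\le C\sum_{i\ge0}\theta_1^i\sum_{j\ge0}\eps\lambda^j|g_{n-i-j}|^2\le C'(\eps+\sigma).
\]
This is less than $h_2^2$ when $\eps$ and $\sigma$ are small. Therefore
\[
\min(\tau_\xi,\zeta)\le\tau\le\tau_\xi.
\]
Both outer times satisfy (\ref{sharp}), and $1-p(\sigma,\eps)=\lim_n\P_0(\tau>n)^{1/n}$. Hence $p(\sigma,\eps)=Q(1+O(\sigma^2))$. The same holds for $p_\xi$ by (\ref{pQ}). By Lemma \ref{lem:hazard}, $\P(\tau\ne\tau_\xi)\le e^{-c/\sigma^2}$. The coupling at the end of Section 4, applied to $\tau_\xi$ and $p(\sigma,\eps)$, now gives the total variation bound.

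(b) Since $h_1-\mu x_{N-1}\ge(1-\mu)h_1$, we can integrate out $x_N$ in (\ref{Q}) with the Gaussian tail estimate. For $x=(x_0,\dots,x_{N-1})$, put $\tilde S(x)=S(x,h_1)$. Then
\begin{equation}\label{reduced}
p_\xi=\frac{\sigma(1+O(\sigma^2))}{\sqrt{2\pi}\,(2\pi\sigma^2)^{N/2}}\int_{\Omega'}\tilde\varphi\,e^{-\tilde S/\sigma^2}dx,\qquad
\tilde\varphi(x)=\frac{\varphi(x,h_1)\,s(x_{N-1})^2}{h_1-\mu x_{N-1}},
\end{equation}
where $\Omega'=[-\delta,\delta]\times[-M,h_1]^{N-1}$ and $\min_{\Omega'}\tilde S=V$.

All minimizers are interior points of $\Omega'$. By (\ref{inside}), we need only exclude $x_i=h_1$ with $1\le i<N$. In that case, a small increase of $x_i$ produces an exit, so the terms of $\tilde S$ up to step $i$ already sum to at least $V$. The remaining terms vanish. This gives $h_1=\mu^{N-i}h_1$, which is false.

If every minimizer has a nonsingular Hessian, there are finitely many of them. Laplace's method then gives the first alternative, with
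\[
K=\frac1{\sqrt{2\pi}}\sum_{x:\,\tilde S(x)=V}\frac{\tilde\varphi(x)}{\sqrt{\det\tilde S''(x)}}.
\]
Otherwise, take orthonormal coordinates $(t,z)$ centred at a degenerate minimizer, with $t$ along a null vector of the Hessian. The coefficient of $t^3$ vanishes by minimality, so $\tilde S-V\le C(t^4+|z|^2)$ nearby. The integral in (\ref{reduced}) is at least $c\sigma^{N-1/2}e^{-V/\sigma^2}$. Hence $\alpha\le1/2$.

(c) Let $x$ be a minimizer, and put $x_N=h_1$. There are escape paths of cost arbitrarily close to $V$ that end with $x_0,\dots,x_{N-1}$ and a point just above $h_1$. Suppose that some coordinate of $x$ is negative, and let $x_{i-1}$ be the last one. If $x_i=0$, deleting the path before $x_i$ saves a fixed positive cost. If $x_i>0$, replace all points by their absolute values and stop at the first exit. Since $s(|y|)\ge s(y)$, no term of the cost increases, and $L(x_{i-1},x_i)$ decreases by a fixed amount. Both cases contradict the definition of $V$. So all $x_i\ge0$, and consequently $(ss')(x_i)\ge0$.

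Put $\pi_i=(x_i-\mu x_{i-1})/s(x_{i-1})^2$. Then $\pi_N>0$, and the equation $\partial\tilde S/\partial x_i=0$ reads
\[
\pi_i=\mu\pi_{i+1}+(ss')(x_i)\pi_{i+1}^2,\qquad1\le i<N.
\]
Thus all $\pi_i>0$. The Hessian of $\tilde S$ is tridiagonal, and its off-diagonal entries
\[
-\big(\mu+2(ss')(x_{i-1})\pi_i\big)/s(x_{i-1})^2
\]
are nonzero. A null vector with last coordinate $0$ must therefore vanish. Since the Hessian is positive semidefinite, it is positive definite in the variables $z=(x_0,\dots,x_{N-2})$.

Write $t=x_{N-1}$, solve $\partial_z\tilde S=0$ locally for $z=z(t)$, and put $\mathcal R(t)=\tilde S(z(t),t)$. The function $\mathcal R$ is analytic, and
\begin{equation}\label{split}
\tilde S(z,t)-\mathcal R(t)\asymp|z-z(t)|^2.
\end{equation}
A minimizer is non-isolated exactly when its function $\mathcal R$ is locally constant. The set of such minimizers is compact, and its projection to the $t$-axis is open. So this set is empty, and there are finitely many minimizers. At each of them, $\mathcal R-V$ vanishes to some finite even order $2k$. Its contribution to (\ref{reduced}) is of order $\sigma^{1/k}e^{-V/\sigma^2}$. This proves (c).
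\end{proof}

\section{An example}

We conclude by showing that the second alternative in Theorem \ref{thm:uniform}(b) occurs. A theorem that assumes nondegenerate optimal paths therefore cannot cover all parameter values of the bursting model.

\begin{thm}\label{thm:example}
Let $h_1=1$. For every sufficiently small $\mu>0$, there is a positive definite $\Sigma$ for which $\alpha=1/2$ and $\beta=0$. Thus, for any fixed $a$ and $h_2$, uniformly in small $\eps$,
\[
p(\sigma,\eps)\sim K\sqrt\sigma\,e^{-V/\sigma^2},\qquad\sigma\to0.
\]
\end{thm}

\begin{proof}[Proof (Theorem \ref{thm:example})]
The law of the fast chain depends only on $\mu$ and $s$. So we may work with (\ref{map}) for $d=q=1$, $D=(-\infty,1]$, and
\[
f(x)=\mu x,\qquad\Lambda(x)=s(x)=\sqrt{1+2\kappa_1x+\kappa_2x^2}.
\]
Let $(\mu,\kappa_1,\kappa_2)$ vary near the base point $(0,0,1)$. The Lipschitz, contraction, and analyticity bounds used in Lemmas \ref{lem:tame} and \ref{lem:local} are uniform there, and $V\le L(0,1)=1/2$. Hence $\varrho,\delta,M,N$ can be chosen independently of these parameters. By the implicit function theorem, $W$ is jointly analytic in $y$ and the parameters. Thus $\tilde S$ is an analytic family of functions on a fixed box $\Omega'$.

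At the base point, $F_y(g)=y^2/(2+2\Phi(g)^2)$ has a critical point at $g=0$. So $g(y)=0$ and $W(y)=y^2/2$. With $x_N=1$, put
\[
S_i=x_0^2+\sum_{l=1}^i\frac{x_l^2}{1+x_{l-1}^2},\qquad\text{so that}\quad2\tilde S=S_N.
\]
We claim that $S_i\ge\min(x_i^2,1)$, with strict inequality if $i\ge1$ and $x_{i-1}\ne0$. This follows by induction from
\[
S_i\ge\min(x_{i-1}^2,1)+\frac{\min(x_i^2,1)}{1+x_{i-1}^2}\ge\min(x_i^2,1)+\min(x_{i-1}^2,1)-\frac{x_{i-1}^2}{1+x_{i-1}^2}.
\]
Thus $S_N\ge1$. Equality forces $x_{N-1}=0$, and then $S_{N-1}=0$. So $x=0$ is the only minimizer at the base point. For nearby parameters, all minimizers are near $0$.

As before, write $t=x_{N-1}$ and $z=(x_0,\dots,x_{N-2})$. At the base point, $\partial_z^2\tilde S(0,0)=I$. So $z(t)$ and $\mathcal R(t)$ are defined, they depend analytically on the parameters, and (\ref{split}) holds. At the base point, $\tilde S$ is even in $z$, and so $z(t)=0$. For $\mu=0$ and any $\kappa_1,\kappa_2$, we have $\tilde S(0,t)=\frac12(t^2+s(t)^{-2})$. Since $\partial_z\tilde S$ vanishes along $z(t)$, at the base point we obtain
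\[
\mathcal R(t)=\frac12+\frac{t^4}2+O(t^6),\qquad
\partial_{\kappa_1}\mathcal R=-\frac{t}{(1+t^2)^2},\qquad
\partial_{\kappa_2}\mathcal R=-\frac{t^2}{2(1+t^2)^2}.
\]
At $t=0$, therefore,
\[
\frac{\partial(\mathcal R',\mathcal R'',\mathcal R''')}{\partial(\kappa_1,\kappa_2,t)}=
\begin{pmatrix}-1&0&0\\0&-1&0\\12&0&12\end{pmatrix}.
\]
This matrix is invertible. Hence, for every small $\mu$, there is $(\kappa_1,\kappa_2,t_*)$ near $(0,1,0)$ such that $\mathcal R'$, $\mathcal R''$, and $\mathcal R'''$ all vanish at $t_*$.

The fourth derivative of $\mathcal R$ is bounded below by a positive constant on a fixed neighborhood of $0$. So the minimizer is unique, and near it
\[
\tilde S-V\asymp(t-t_*)^4+|z-z(t)|^2.
\]
By (\ref{reduced}), $p_\xi\asymp\sqrt\sigma\,e^{-V/\sigma^2}$. This forces $\alpha=1/2$ and $\beta=0$.

For $\mu>0$, take $\sigma_{11}=\kappa_2/\mu^2$, $\sigma_{12}=\kappa_1/\mu$, $\sigma_{22}=\sigma_{33}=1$, and $\sigma_{13}=\sigma_{23}=0$. This matrix yields the required $s$, and it is positive definite because $\kappa_1^2<\kappa_2$. Theorem \ref{thm:uniform}(a) completes the proof.
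\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AGV} V.~I. Arnold, S.~M. Gusein-Zade, and A.~N. Varchenko, \emph{Singularities of Differentiable Maps, Vol.~II}, Birkh\"auser, 1988.
\bibitem{AMZ} F. Aurzada, S. Mukherjee, and O. Zeitouni, Persistence exponents in Markov chains, arXiv:1703.06447.
\bibitem{BB} M. Baudel and N. Berglund, Spectral theory for random Poincar\'e maps, \emph{SIAM J. Math. Anal.} 49 (2017).
\bibitem{Be} N. Berglund, Reducing metastable continuous-space Markov chains to Markov chains on a finite set, arXiv:2303.12624.
\bibitem{BG} N. Berglund and B. Gentz, The Eyring--Kramers law for potentials with nonquadratic saddles, \emph{Markov Process. Related Fields} 16 (2010).
\bibitem{BL} N. Berglund and D. Landon, Mixed-mode oscillations and interspike interval statistics in the stochastic FitzHugh--Nagumo model, \emph{Nonlinearity} 25 (2012); arXiv:1105.1278.
\bibitem{CV} N. Champagnat and D. Villemonais, General criteria for the study of quasi-stationarity, \emph{Electron. J. Probab.} 28 (2023).
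\bibitem{CLR} G. Comte, J.-M. Lion, and J.-P. Rolin, Nature log-analytique du volume des sous-analytiques, \emph{Illinois J. Math.} 44 (2000), 884--888.
\bibitem{DG} J. Demaeyer and P. Gaspard, Trace formula for activated escape in noisy maps, arXiv:1307.3461.
\bibitem{ER} R.~S. Ellis and J.~S. Rosen, Asymptotic analysis of Gaussian integrals. I. Isolated minimum points, \emph{Trans. Amer. Math. Soc.} 273 (1982).
\bibitem{NG} \emph{The Eyring--Kramers formula for non-Gibbsian diffusions in a double-well potential}, preprint, arXiv:2612.22087.
\bibitem{HKW} G. Hinrichs, M. Kolb, and V. Wachtel, Persistence of one-dimensional AR(1)-sequences, arXiv:1801.04485.
\bibitem{HM09} P. Hitczenko and G.~S. Medvedev, Bursting oscillations induced by small noise, \emph{SIAM J. Appl. Math.} 69 (2009); arXiv:0712.4074.
\bibitem{HM13} P. Hitczenko and G.~S. Medvedev, The Poincar\'e map of randomly perturbed periodic motion, \emph{J. Nonlinear Sci.} 23 (2013); arXiv:1206.0380.
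\bibitem{HJ} G. H\"ogn\"as and B. Jung, Exit times for some nonlinear autoregressive processes, arXiv:1912.08514.
\bibitem{Ke63} H. Kesten, On the number of self-avoiding walks, \emph{J. Math. Phys.} 4 (1963).
\bibitem{Ke95} H. Kesten, A ratio limit theorem for (sub) Markov chains on $\{1,2,\dots\}$ with bounded jumps, \emph{Adv. Appl. Probab.} 27 (1995).
\bibitem{Ki} Y. Kifer, A discrete-time version of the Wentzell--Freidlin theory, \emph{Ann. Probab.} 18 (1990).
\bibitem{KO} J.~F.~C. Kingman and S. Orey, Ratio limit theorems for Markov chains, \emph{Proc. Amer. Math. Soc.} 15 (1964).
\bibitem{KL} F. Klebaner and R. Liptser, Large deviations for past-dependent recursions, arXiv:math/0603407.
\bibitem{RT} P. Reimann and P. Talkner, Escape rates for noisy maps, \emph{Phys. Rev. E} 51 (1995), 4105--4113.
\bibitem{RRS} C.-H. Rhee, J. Ryu, and I. Seo, Exit time analysis for Kesten's stochastic recurrence equations, arXiv:2503.05219.
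\bibitem{WZ} Y. Wang and L. Zhu, An Eyring--Kramers formula for singular wells, arXiv:2611.14603.
\end{thebibliography}

\end{document}
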